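# Learning Control Policies with Reach-avoid Guarantees from Polynomially Many Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural controllers with formal guarantees are commonly found by a loop in which a learner trains a policy and a certificate, and a verifier replies with counterexamples. We give loops of this kind with polynomial bounds on both the number of counterexamples and the size of the output. They apply to infinite-horizon reach-avoid specifications in arbitrary Lipschitz stochastic systems.

If some policy network described by $s$ bits has a Lipschitz reach-avoid supermartingale (RASM), of whatever size, then $3s$ counterexamples suffice to learn a policy and an RASM with nearly the same probability bound, in every dimension. The learned RASM has size polynomial in the dimension. For verifying a given policy, and for synthesis when the architecture approximates the optimal risk, the cost is polynomial in the logarithm of the inverse failure probability.

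As a consequence, certified synthesis reduces in randomized polynomial time to neural network verification. We also locate the limits of this reduction. The problem becomes $\Sigma_2^p$-hard if the policy must be deterministic and continuous, if the margin is exponentially small, or if an exponentially small failure probability is required under the sole assumption that a small certificate exists.

## 1 Introduction

Reinforcement learning produces good controllers for non-linear stochastic systems, but it does not prove that they are safe. Žikelić, Lechner, Henzinger and Chatterjee (2023) addressed this for *reach-avoid* specifications, which require the system to reach a target before an unsafe set with probability at least $p$. They introduced RASMs as certificates and learned them, together with a policy, in a learner-verifier loop.

That loop is sound, but nothing bounds how long it runs, even if the chosen architecture contains a solution. Each counterexample might repair only one small ball, and the number of such balls is exponential in the dimension. It is also unclear whether a small policy must have a small certificate. These two questions decide whether the approach can scale even in principle. The logical form of the task gives reason for doubt: checking a certificate takes one quantifier, whereas finding one takes an alternation.

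We show that both questions have positive answers if the loop builds an *ensemble*. We do not wait for one network that is correct everywhere. We collect networks such that, at every state, most of them are correct. Classical learning algorithms do this quickly. Our work lies in choosing the conditions so that such an ensemble can be merged into a single valid certificate, although its members may all be invalid and may recommend different actions.

**Contributions.** For an architecture whose weights occupy $s$ bits, we prove the following bounds. Here $\delta$ is the accuracy, $\kappa\ge\ln\frac1{1-p}$ and $\gamma$ are the range and decrease rate of a logarithmic certificate, and $H$ is a deadline.

| Assumption on the architecture | Certified failure probability | Counterexamples |
|---|---|---|
| It contains a policy that has a Lipschitz RASM (Theorem 2) | $1-p+\delta$ | $3s$ |
| It contains a logarithmic RASM for a given policy (Theorem 3) | $e^\delta(1-p)$ | $24s\kappa^2/(\gamma\delta)$ |
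| It approximates the logarithm of the optimal risk (Theorem 4) | $e^\delta(\text{optimum}+2^{-k})$ | $O(skH^5/\delta)$ |

These counts hold for an arbitrary verifier and a randomized learner. Polynomial bounds also hold for an arbitrary learner and a randomized verifier. To our knowledge, they are the first polynomial guarantees for learner-verifier loops over general neural architectures. They rest on a converse theorem with polynomial size bounds (Theorem 1) and two further merging arguments, and they yield the reduction to verification (Corollary 1). Theorems 5 and 6 give lower bounds.

We bound the number and size of training and verification problems. An individual problem can still take exponential time, which is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The paper contains no experiments.

## 2 Related Work

**Neural certificates.** Learner-verifier loops were developed for Lyapunov functions (Chang, Roohi and Gao 2019; Abate et al. 2021), ranking supermartingales (Lechner et al. 2022) and RASMs (Žikelić et al. 2023). Badings et al. (2024) introduced logarithmic RASMs for thresholds close to 1. Convergence bounds are known for linearly parametrized certificates, through cutting planes (Ravanbakhsh and Sankaranarayanan 2019). That argument needs convexity in the parameters.

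**Converse theorems.** Certificates can be built from value functions (Xue 2024; Xue and Ong 2026; Abate et al. 2026), including continuous ones (Xue 2026). We know of no size bound in this line of work that is polynomial in the dimension. Grüne (2021) obtains polynomial-size Lyapunov networks under a compositional assumption on the dynamics. We make no such assumption.

**Learning from counterexamples.** The two modes of Algorithm 1 are classical. One is randomized halving (Littlestone 1988; Bshouty et al. 1996). The other is iterative reweighting, or boosting (Clarkson 1995; Freund 1995). Feldman et al. (2020) prove lower bounds for inferring short inductive invariants, and part 3 of Theorem 5 adapts their idea of a system that enumerates assignments.

**Reinforcement learning.** We borrow frozen noise sequences from Ng and Jordan (2000), policy switching from Chang, Givan and Chong (2004), and the convexity of Bellman inequalities from de Farias and Van Roy (2003). Turning a Monte Carlo estimator into a network is a known device in approximation theory (Grohs et al. 2023). With a simulator alone, planning can need exponentially many queries even when the optimal value function is linear in known features (Weisz, Szepesvári and György 2022). Theorem 4 shows that a verifier removes the corresponding obstacle for reach-avoid control.

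## 3 Preliminaries

We consider systems
$$x_{t+1}=f(x_t,u_t,\omega_t)$$
with states in a compact set $\mathcal X\subseteq[0,1]^m$, actions in $\mathcal U$, and independent, identically distributed disturbances. Distances use the maximum norm. We write $x'$ for the random successor of $x$, and $a^+=\max\{a,0\}$.

**Assumptions.** All sets and maps are Borel. A constant $L\ge1$ bounds the Lipschitz constant of $x\mapsto f(x,\pi(x),\omega)$ for every $\omega$ and every policy network or constant action $\pi$ under consideration. An *$s$-bit class*, $s\ge1$, is a set of at most $2^s$ functions, such as the networks of one architecture at a fixed precision. Throughout, $\Lambda\ge1$ denotes a Lipschitz bound for certificates and $\beta\in(0,1)$ a confidence parameter.

A *gated policy* consists of policies $\pi_1,\dots,\pi_n$ and Lipschitz weights $w_i\ge0$ with positive sum. In state $x$ it follows $\pi_i$ with probability proportional to $w_i(x)$. One-step expectations of Lipschitz functions remain Lipschitz under such a policy, so verification on a grid still applies.

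**Probabilistic reach-avoid problem.** We are given a nonempty initial set $\mathcal X_0$ and disjoint target and unsafe sets $\mathcal X_t,\mathcal X_u$. A run *fails* unless it reaches $\mathcal X_t$ before $\mathcal X_u$. We seek a policy and a certificate that failure has probability at most $1-p$ from every initial state.

**Definition 1** (Žikelić et al. 2023). An *RASM* with threshold $p\in[0,1)$ and margin $\epsilon>0$ is a continuous function $V:\mathcal X\to[0,\infty)$ such that

1. $V\le1$ on $\mathcal X_0$;
2. $V\ge\frac1{1-p}$ on $\mathcal X_u$;
3. $\mathbb E V(x')\le V(x)-\epsilon$ whenever $x\notin\mathcal X_t$ and $V(x)\le\frac1{1-p}$.

An RASM bounds the failure probability by $1-p$, also for gated policies (Appendix A).

**Definition 2** (Badings et al. 2024, shifted and truncated). A *logRASM* with threshold $p$, rate $\gamma$ and range $\kappa$ is a continuous function $W:\mathcal X\to[-\kappa,0]$ such that

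1. $W\le\ln(1-p)$ on $\mathcal X_0$;
2. $W=0$ on $\mathcal X_u$;
3. $\ln\mathbb E e^{W(x')}\le W(x)-\gamma$ whenever $x\notin\mathcal X_t$ and $W(x)<0$.

For a width $\rho>0$, we use the ramps
$$\alpha(x)=\min\Big\{1,\frac{\operatorname{dist}(x,\mathcal X\setminus\mathcal X_t)}\rho\Big\},\qquad \sigma(x)=\min\Big\{1,\frac{\operatorname{dist}(x,\mathcal X_u)}\rho\Big\}.$$
Thus $\alpha=0$ outside the target and $\sigma=0$ on the unsafe set. Our bounds depend on $\rho$, $L$ and $\Lambda$ only through their logarithms.

## 4 Theoretical Results

We first show that a small policy that has any Lipschitz RASM also has a small one, and that certificates for different policies can be merged.

**Rollout certificates.** Fix $0<\epsilon\le1$ and $0<\delta\le p<1$. Set
$$H=\Big\lceil\frac{16}{\epsilon\delta}\Big\rceil,\qquad \rho=\frac{\epsilon\delta}{16\Lambda L},\qquad \zeta=\frac{\delta}{24H},\qquad K_0=\frac{L^H}{\rho}.$$
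Give a trajectory the score
$$G(x_0,x_1,\dots)=\max_{t\ge0}\Big(\min\{\alpha(x_t),\sigma(x_0),\dots,\sigma(x_t)\}-\frac tH\Big)^+ .$$
The score lies in $[0,1]$ and depends only on the first $H$ states. Let $v_\pi(x)$ be its expectation under $\pi$ from $x$. Draw
$$N=\Big\lceil 2\zeta^{-2}\big(s+m\ln\lceil4K_0/\zeta\rceil+\ln(2/\beta)\big)\Big\rceil$$
independent disturbance sequences once, and let $\hat v_\pi(x)$ be the mean score over these sequences.

**Theorem 1.** *Let $\Pi$ be an $s$-bit class of policies.*

1. *If $\pi\in\Pi$ has a $\Lambda$-Lipschitz RASM with threshold $p$ and margin $\epsilon$, then $v_\pi\ge p-\delta/4$ on $\mathcal X_0$.*
2. *With probability at least $1-\beta$, we have $|\hat v_\pi-v_\pi|\le\zeta$ on $\mathcal X$ for all $\pi\in\Pi$.*
3. *On that event, let $\pi_1,\dots,\pi_n\in\Pi$ and $g=\max_i\hat v_{\pi_i}$. If $g\ge p-\delta/2$ on $\mathcal X_0$, then*
$$V=\frac{1-g}{1-p+\delta/2}$$
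*is an RASM with threshold $p-\delta$ and margin $\delta/(4H)$ for the gated policy with weights $w_i=(\hat v_{\pi_i}-g+\zeta)^+$.*

The full proof is in Appendix B. Outside the target, the time penalty makes the expected score grow by a fixed factor in one step. This growth absorbs the sampling error. It survives taking a maximum because the gate follows a policy that nearly attains the maximum.

**Size of the certificate.** The function $V$ consists of $O(nNH)$ copies of a policy network, of $f$ and of the ramps, joined by sums, minima and maxima. If these components are ReLU networks, so is $V$. Taking $n=1$ gives a converse theorem: any Lipschitz RASM can be replaced, at a loss of $\delta$, by one of size polynomial in $s$, $m$, $1/\epsilon$, $1/\delta$, $\log(\Lambda L)$ and the sizes of the components.

## 5 Learning Reach-avoid Policies

Our three algorithms use one loop with different losses. A *task* consists of:

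- a domain, which is a disjoint union of $\nu$ subsets of $\mathcal X$;
- an $s$-bit class of hypotheses $h$;
- losses $\ell_h$ that are $K$-Lipschitz on each part of the domain, with $K\ge1$.

The task is *realizable* if some hypothesis has loss at most $0$ everywhere. For $0<\eta\le1/2$, a list of hypotheses is *$\eta$-good* if, at every point of the domain, at most an $\eta$-fraction of the list has loss greater than $\eta$.

**State space discretization.** Divide the cube into cells of side at most $\eta/(2K)$. From each part of the domain, choose one point in every cell that it meets. The resulting grid $Z$ has at most $2^D$ points, where
$$D=\big\lceil\log_2\big(\nu\lceil2K/\eta\rceil^m\big)\big\rceil .$$
The grid need not be stored. Fix a test that *accepts* $h$ at $z\in Z$ if $\ell_h(z)\le0$ and *rejects* it if $\ell_h(z)>\eta/2$. Either answer is allowed in between, which leaves room for numerical error.

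**Algorithm 1.**

*Mode A: randomized learner, arbitrary verifier.* Start with $C=\emptyset$.

1. The learner draws $h_1,\dots,h_n$ independently and uniformly from the hypotheses accepted at every point of $C$.
2. If some $z\in Z$ rejects more than $\eta n$ of them, the verifier adds any such $z$ to $C$, and the loop repeats. Otherwise the list is returned.

*Mode B: arbitrary learner, randomized verifier.* For $i=1,\dots,n$:

1. The verifier draws $M$ points of $Z$ independently. The weight of a point is $2^c$ if it rejects $c$ of $h_1,\dots,h_{i-1}$.
2. The learner returns any $h_i$ that is accepted at these $M$ points.

**Verifier and learner.** In both modes the learner only fits losses at a short list of counterexamples, and the verifier only examines fixed networks. Mode B permits any training method that fits its sample.

**Lemma 1.** *For a realizable task, either mode produces an $\eta$-good list with probability at least $1-\beta$.*

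- *Mode A uses at most $1.5s/\eta$ counterexamples, with $n=\lceil\frac6\eta(D+\ln\frac{1+1.5s/\eta}\beta)\rceil$.*
- *Mode B uses $n=\lceil2D/\eta\rceil$ rounds, with $M=\lceil\frac3\eta(s+\ln\frac n\beta)\rceil$.*

Below we state the counts for mode A. In every application $D$ is polynomial, so Lemma 1 also gives polynomial ensemble sizes and polynomial counts for mode B.

**Synthesis.** Take the domain $\mathcal X_0$, the parameter $\eta=1/2$, and the losses
$$\ell_\pi(x)=\frac4\delta\Big(p-\frac{3\delta}8-\hat v_\pi(x)\Big).$$
Merge the resulting policies as in Theorem 1.

**Theorem 2.** *Suppose that some policy in an $s$-bit class has a $\Lambda$-Lipschitz RASM with threshold $p$ and margin $\epsilon$. With probability at least $1-2\beta$, at most $3s$ counterexamples yield a gated policy and an RASM for it with threshold $p-\delta$. The number of policies in the ensemble is*
$$O\big(mH\log(2L)+m\log(\Lambda H)+\log(2s/\beta)\big).$$

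The assumed RASM need not be a network, and the algorithm never sees it. The output is an ordinary RASM, so a final sound check makes the guarantee independent of the random choices.

**Verification at high assurance.** Rollouts cannot detect very rare failures, and Theorem 2 pays for this with a size polynomial in $1/\delta$. For a fixed policy we can use one-step conditions alone and make the error relative.

**Theorem 3.** *Fix a policy, and let $0<\gamma\le1\le\kappa$ and $0<\delta\le1$ with $e^\delta(1-p)\le1$. Let $\mathcal W$ be an $s$-bit class of $\Lambda$-Lipschitz functions $\mathcal X\to[-\kappa,0]$ that contains a logRASM with threshold $p$ and rate $\gamma$. With probability at least $1-\beta$, at most $24s\kappa^2/(\gamma\delta)$ counterexamples yield a list whose mean $\overline W$ makes*
$$V=\frac{\exp(\overline W-\delta/2)}{1-p}$$
*an RASM with threshold $1-e^\delta(1-p)$.*

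Condition 3 of Definition 2 is not convex, because it applies only below a level set. The proof replaces it by a convex condition that holds at all non-target states. Averaging logarithms then limits the effect of a wrong member to $\kappa$, where averaging the certificates themselves would give $e^\kappa$.

Ordinary RASMs are covered as well. With $\lambda=\frac1{1-p}$, an RASM $V$ gives the logRASM $\ln\frac{\min\{V,\lambda\}+\delta}{\lambda+\delta}$, with rate $\epsilon/(\lambda+\delta)$ and failure bound $(1+\delta)(1-p)$.

**Synthesis at high assurance.** Let $\mathcal U$ be finite. Fix any width $\rho>0$ and integers $H,k\ge1$, and put $\theta=2^{-k}$. Define
$$TJ(x)=1-\sigma(x)+\sigma(x)\Big(\alpha(x)\theta+(1-\alpha(x))\min_{u}\mathbb E J(f(x,u,\omega))\Big).$$
The *optimal risks* are $J_0=1$ and $J_t=TJ_{t-1}$. They take values in $[\theta,1]$. Suppose that some policy, possibly with memory, reaches $\{\alpha=1\}$ from $x$ before time $H$ while staying in $\{\sigma=1\}$, with probability at least $1-q$. Then backward induction gives $J_H(x)\le q+2^{-k}$.

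**Theorem 4.** *Let $0<\delta\le1$ and $\eta=\delta/(512H^3)$, and suppose that $e^\delta\sup_{\mathcal X_0}J_H\le1$. Let $\mathcal W$ be an $s$-bit class of $\Lambda$-Lipschitz functions $\mathcal X\to[\ln\theta,0]$. Suppose that each of $\ln J_1,\dots,\ln J_H$ is uniformly within $\eta$ of some member of $\mathcal W$.*

*With probability at least $1-\beta$, a total of $H(k+1)$ runs of Algorithm 1 with one-step losses yield a gated policy and an RASM with threshold*
$$1-e^\delta\sup_{\mathcal X_0}J_H .$$
*The runs use $O(skH^5/\delta)$ counterexamples altogether.*

Two obstacles arise. First, fitting each $J_t$ to the previous estimate can double the error at every step. We avoid this by also imposing Bellman inequalities, which certify that the ensemble mean is essentially a lower bound on the risk. Second, these inequalities are convex in the risk itself, where one wrong member can be $2^k$ times too large. We therefore resolve the risk one binary scale at a time, and use each scale to clip the members at the next. This is reminiscent of multilevel splitting in rare-event simulation.

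**Corollary 1.** *Let $\mathcal X=[0,1]^m$. Let $\mathcal X_0$, $\mathcal X_u$ and the closure of $\mathcal X\setminus\mathcal X_t$ be finite unions of rational boxes. Let $f$, any given policy, and the members of the class be rational ReLU networks, with the class specified by an architecture and $s$ weight bits. Let the disturbance be given by a polynomial-time sampler for Theorem 2, and by an explicit finite distribution for Theorems 3 and 4.*

*Then all three algorithms run in randomized polynomial time with an NP oracle. The parameters $s$, $1/\epsilon$, $1/\delta$, $1/\gamma$, $\kappa$, $H$ and $k$ are counted in unary.*

Verification of ReLU networks is NP-complete (Katz et al. 2017), so a verifier for such networks can serve as the oracle.

## 6 Lower Bounds

Our algorithms use gated policies, need an extra assumption for synthesis at high assurance, and have cost polynomial in the inverse margin. Each of these restrictions has a reason.

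**Theorem 5.** *For systems as in Corollary 1, it is $\Sigma_2^p$-hard to distinguish the two cases in each item below. The integer $r$ is given in unary.*

1. *Yes: a constant policy has a constant-size ReLU RASM with threshold and margin $1/2$. No: every continuous deterministic policy fails surely from some initial state.*
2. *There are two actions and one random bit per step. Yes: a gated policy has a polynomial-size ReLU logRASM with threshold $1-4^{-r}$, rate $1/2$ and range $4r+1$. No: every policy fails with probability at least $2^{-r}$.*
3. *There is no control and no noise. Yes: there is a polynomial-size ReLU RASM with threshold $1/2$ and margin $4^{-r}$. No: the system fails.*

In each construction, a claimed solution lets an NP oracle confirm the yes case. Extending Corollary 1 to any of them would therefore give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$ and collapse the polynomial hierarchy.

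The last result is unconditional. It shows that the standard loop cannot match Theorem 2, however powerful its training procedure.

**Theorem 6.** *For each $r\ge3$ there are $2^r$ systems of dimension $O(r)$ that satisfy the hypothesis of Theorem 2 with a common $r$-bit policy class and polynomial-size ReLU RASMs of threshold $1/3$ and margin $1/(2r+1)$. Consider any randomized learner that submits a policy, a candidate RASM with positive threshold, and a margin in each round. Suppose that it receives one violating state per round and observes the dynamics only at these states. For some system and verifier, it succeeds within $n$ rounds with probability at most $n2^{-r}$.*

## 7 Conclusion

Neither the number of counterexamples nor the size of the certificate needs to grow exponentially with the dimension in certified reach-avoid control. With ensembles, synthesis reduces to polynomially many training and verification problems of polynomial size. It remains to test these loops experimentally, and to treat specifications whose certificates include conditions with no margin.

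# Appendix

## A. A Supermartingale Bound

Let $V\ge0$ and $V(x_0)\le1$. Suppose that $\mathbb EV(x')\le V(x)-\epsilon$ at every state visited before a stopping time $\tau$. Summing over steps gives
$$\mathbb EV(x_{t\wedge\tau})+\epsilon\,\mathbb E[t\wedge\tau]\le1 .$$
Monotone convergence, Fatou's lemma and Markov's inequality give
$$\mathbb E\tau\le1/\epsilon,\qquad \mathbb P[V(x_\tau)\ge c]\le1/c\quad(c>0).\tag{1}$$
For an RASM, stop on entering $\mathcal X_t$ or $\{V\ge\frac1{1-p}\}$. With probability at least $p$, the run stops in the target without having visited the second set, which contains $\mathcal X_u$. This is the soundness theorem of Žikelić et al. (2023), and the argument allows randomized policies.

## B. Proof of Theorem 1

**Part 1.** Let $V^*$ be the given RASM and let $\lambda=\frac1{1-p}$. Start in $\mathcal X_0$, and let $\tau$ be the first time at which $\alpha(x_t)=1$ or $V^*(x_t)\ge\lambda-\Lambda\rho$.

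For $t<\tau$ there is a point $y\notin\mathcal X_t$ with $\|x_t-y\|<\rho$. It satisfies $V^*(y)<\lambda$, so the expected decrease at $y$ is at least $\epsilon$. The function $x\mapsto V^*(x)-\mathbb EV^*(x')$ is $2\Lambda L$-Lipschitz, and $2\Lambda L\rho\le\epsilon/2$. Hence the expected decrease at $x_t$ is at least $\epsilon/2$. By (1), $\mathbb E\tau\le2/\epsilon$ and
$$\mathbb P[V^*(x_\tau)\ge\lambda-\Lambda\rho]\le\frac{1-p}{1-\Lambda\rho}\le1-p+\frac\delta8 .$$

Outside this event, $\alpha(x_\tau)=1$ and $V^*(x_t)<\lambda-\Lambda\rho$ for all $t\le\tau$. The latter implies $\sigma(x_t)=1$, so $G\ge1-\tau/H$. Therefore
$$v_\pi(x_0)\ge p-\frac\delta8-\frac2{\epsilon H}\ge p-\frac\delta4 .$$

**Part 2.** For a fixed disturbance sequence, the score is $K_0$-Lipschitz in the initial state. So are $v_\pi$ and $\hat v_\pi$. Take a $\zeta/(4K_0)$-net of $\mathcal X$ with at most $\lceil4K_0/\zeta\rceil^m$ points. For one policy and one net point, Hoeffding's inequality bounds the probability of an error above $\zeta/2$ by $2e^{-N\zeta^2/2}$. By the choice of $N$, the union of these events has probability at most $\beta$. Passing from the net to $\mathcal X$ adds at most $\zeta/2$.

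**Part 3.** If $x_0\notin\mathcal X_t$, the term $t=0$ of the score vanishes. Since $0\le G\le1$,
$$G(x_0,x_1,\dots)\le\Big(G(x_1,\dots)-\frac1H\Big)^+\le\Big(1-\frac1H\Big)G(x_1,\dots).$$
Thus $v_\pi(x)\le(1-1/H)\,\mathbb E_\pi v_\pi(x')$ outside the target.

Let $x\notin\mathcal X_t$ satisfy $V(x)\le1/(1-p+\delta)$. Then
$$g(x)\ge\frac{\delta/2}{1-p+\delta}\ge\frac\delta2 .$$
For every $i$ with $w_i(x)>0$,
$$g(x)\le v_{\pi_i}(x)+2\zeta\le\Big(1-\frac1H\Big)\mathbb E_{\pi_i}g(x')+3\zeta .$$
As $g(x)\ge3\zeta$, it follows that
$$\mathbb E_{\pi_i}g(x')\ge\Big(1+\frac1H\Big)(g(x)-3\zeta)\ge g(x)+\frac\delta{2H}-6\zeta=g(x)+\frac\delta{4H}.$$
Averaging over the gate and using $1-p+\delta/2\le1$ proves the decrease condition.

Finally, $V$ is continuous and nonnegative, and $V\le1$ on $\mathcal X_0$. On $\mathcal X_u$ we have $g=0$, so $V\ge1/(1-p+\delta)$. ∎

## C. Proof of Lemma 1

It suffices to show that every grid point rejects at most $\eta n$ members. Indeed, a member accepted at a grid point has loss at most $\eta/2$ there, and hence at most $\eta$ at all domain points that this grid point represents.

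**Mode A.** Let $\mathcal V$ be the set of hypotheses accepted throughout $C$. It is nonempty by realizability. Call $z$ *light* if it rejects less than an $\eta/2$-fraction of $\mathcal V$. By the Chernoff bound, a light point rejects more than $\eta n$ of the drawn hypotheses with probability at most $e^{-\eta n/6}$.

Take a union bound over $Z$ and the first $\lfloor1.5s/\eta\rfloor+1$ rounds. With probability at least $1-\beta$, no light point is returned in these rounds. Each counterexample then multiplies $|\mathcal V|$ by at most $1-\eta/2$. After $j$ counterexamples we have $1\le2^se^{-j\eta/2}$, so $j\le(2\ln2)s/\eta\le1.5s/\eta$.

**Mode B.** Consider a hypothesis rejected on more than an $\eta/3$-fraction of the current weight. It passes all $M$ tests with probability at most $e^{-\eta M/3}\le e^{-s}\beta/n$. So, with probability at least $1-\beta$, no such hypothesis is returned in any round.

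The total weight then grows by a factor of at most $1+\eta/3$ per round. A point that rejects $c$ members satisfies $2^c\le2^De^{n\eta/3}$. Hence $c\le D+n\eta/2\le\eta n$. ∎

## D. Proof of Theorem 2

Assume the event in part 2 of Theorem 1. By part 1, the assumed policy has $\hat v_\pi\ge p-\delta/4-\zeta\ge p-3\delta/8$ on $\mathcal X_0$. The task is therefore realizable, with $K=4K_0/\delta$ and
$$D=O\big(mH\log(2L)+m\log(\Lambda H)\big).$$
Lemma 1 gives a $\frac12$-good list after at most $3s$ counterexamples. At every initial state, some member has loss at most $1/2$, which means $\hat v_{\pi_i}\ge p-\delta/2$. Part 3 of Theorem 1 applies. ∎

## E. Proof of Theorem 3

Put $\mu=\gamma/\kappa$ and $SW(x)=\ln\mathbb Ee^{W(x')}\in[-\kappa,0]$. Use a domain with three parts and the losses
$$\ell_W=\begin{cases}W-\ln(1-p)&\text{on }\mathcal X_0,\\ -W&\text{on }\mathcal X_u,\\ (1-\mu)SW-W&\text{on }\mathcal X\setminus\mathcal X_t.\end{cases}$$
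These are $2\Lambda L$-Lipschitz. They are at most $\kappa$, because the assumed logRASM forces $\ln(1-p)\ge-\kappa$. They are convex in $W$, by Hölder's inequality.

The assumed logRASM $W^*$ has nonpositive loss. This is immediate on the first two parts, and on the third part where $W^*=0$. Elsewhere on the third part,
$$W^*\ge SW^*+\gamma\ge(1-\mu)SW^* .$$

Apply Lemma 1 with $\eta=\gamma\delta/(16\kappa^2)$. By convexity, the mean of an $\eta$-good list satisfies, everywhere on the domain,
$$\ell_{\overline W}\le\eta+\eta\kappa\le\mu\delta/8 .$$
Thus $V\le1$ on $\mathcal X_0$. The level $V=e^{-\delta}/(1-p)$ corresponds to $\overline W=-\delta/2$, and $\overline W\ge-\delta/8$ on $\mathcal X_u$. This proves conditions 1 and 2 of Definition 1.

Now let $x\notin\mathcal X_t$ satisfy $\overline W(x)\le-\delta/2$, and write $y=S\overline W(x)\le0$. Then
$$y\le(1-\mu)y\le\overline W(x)+\mu\delta/8\le-3\delta/8 .$$
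Consequently,
$$y=(1-\mu)y+\mu y\le\overline W(x)-\mu\delta/4 .$$
So $\mathbb EV(x')\le e^{-\mu\delta/4}V(x)$. Since $V$ is bounded away from zero, this gives a positive margin. ∎

## F. Proof of Theorem 4

On bounded real functions, $T$ has the form
$$TJ=c_0+c_1\min_u\mathbb EJ(x'),\qquad c_0\ge0,\quad0\le c_1\le1 .$$
It is therefore monotone and concave. For $0\le c\le1$ and a constant $\varphi\ge0$, it also satisfies
$$T\big(J+c(J+\varphi)\big)\le TJ+c(TJ+\varphi),\qquad T\big(J-c(J+\varphi)\big)\ge TJ-c(TJ+\varphi).\tag{2}$$

Put $\xi=32\eta H^2=\delta/(16H)$. We process the levels $\varphi=1,\frac12,\dots,\theta$. A level starts with known functions $R_1,\dots,R_H$ such that
$$J_t\le R_t\le4(J_t+\varphi).\tag{3}$$
At the first level, take $R_t=1$. The level constructs functions $B_0=1,B_1,\dots,B_H$ such that
$$J_j-32\eta Hj\,(J_j+\varphi)\le B_j\le J_j .\tag{4}$$

**The task that yields $B_j$.** Suppose that $B_{j-1}$ satisfies (4). A hypothesis is a tuple $(W_1,\dots,W_j)\in\mathcal W^j$. It defines $h_0=1$ and $h_t=\min\{R_t,e^{W_t}\}$. The domain consists of $j+1$ copies of $\mathcal X$, with the losses
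$$\frac{h_t-Th_{t-1}}{R_t}-2\eta\quad(1\le t\le j),\qquad \frac{TB_{j-1}-h_j}{R_j}-2\eta .$$

To see that the task is realizable, choose each $W_t$ within $\eta$ of $\ln J_t$. By (3), $e^{-\eta}J_t\le h_t\le e^\eta J_t$. By (2) with $\varphi=0$,
$$Th_{t-1}\ge e^{-\eta}J_t\ge e^{-2\eta}h_t\ge h_t-2\eta R_t .$$
Also $TB_{j-1}-h_j\le J_j-e^{-\eta}J_j\le\eta R_j$. So all losses are nonpositive.

**Merging the list.** For every hypothesis, both fractions in the losses are at most $1$. This follows from $0\le h_t\le R_t$ and $TB_{j-1}\le J_j\le R_j$. Over an $\eta$-good list, each fraction therefore has mean at most $4\eta$.

Let $\bar h_t$ be the mean of the functions $h_t$ over the list. Concavity of $T$ and (3) give
$$\bar h_t\le T\bar h_{t-1}+16\eta(J_t+\varphi),\qquad \bar h_j\ge TB_{j-1}-16\eta(J_j+\varphi).$$
The first inequality and (2) imply, by induction on $t$, that $\bar h_t\le J_t+16\eta t(J_t+\varphi)$. Set
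$$c=16\eta H,\qquad B_j=\frac{\bar h_j-c\varphi}{1+c}.$$
Then $B_j\le J_j$, and $\bar h_j-B_j=c(B_j+\varphi)\le c(J_j+\varphi)$. The second inequality now gives
$$B_j\ge TB_{j-1}-32\eta H(J_j+\varphi).$$
Applying (2) to the lower bound on $B_{j-1}$ proves (4).

**Passing to the next level.** By (4),
$$(1-\xi)(J_t+\varphi)\le B_t+\varphi\le J_t+\varphi .$$
Since $\xi\le1/2$, the functions $2(B_t+\varphi)$ satisfy (3) at level $\varphi/2$. At the last level we have $\varphi=\theta\le J_t$, so
$$(1-2\xi)J_t\le B_t\le J_t .$$

**The certificate.** Let $\gamma=\delta/(2H)$, so that $1-2\xi=1-\gamma/4\ge e^{-\gamma/2}$. With the functions from the last level, define
$$g=\min_{0\le t\le H}e^{\gamma t}B_t .$$
This function is Lipschitz and bounded away from zero, and $g\le e^{\delta/2}J_H$. On $\mathcal X_u$ every $J_t$ equals $1$, so $g=1$.

Let $x\notin\mathcal X_t$ and $g(x)<1$. The minimum is attained at some $t\ge1$. Since $\alpha(x)=0$ and $J_{t-1}\le1$, we have $J_t(x)\ge\min_u\mathbb EJ_{t-1}(x')$. Writing $Q_u(x)=\mathbb Eg(f(x,u,\omega))$, we obtain
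$$\min_uQ_u(x)\le e^{\gamma(t-1)}J_t(x)\le e^{-\gamma/2}g(x).$$
Give action $u$ the weight $(e^{\gamma/4}\min_vQ_v-Q_u)^+$. Under this gated policy, $\mathbb Eg(x')\le e^{-\gamma/4}g(x)$ at all such states.

Put $q=\sup_{\mathcal X_0}J_H$ and $V=g/(e^{\delta/2}q)$. Then $V\le1$ on $\mathcal X_0$ and $V\ge e^{-\delta}/q$ on $\mathcal X_u$. Moreover, $V\le e^{-\delta}/q$ implies $g<1$. Hence $V$ is an RASM with threshold $1-e^\delta q$.

**Cost.** At level $2^{-i}$, the functions $R_t$, $h_t$ and $B_t$ are $2^i\Lambda$-Lipschitz, by induction on $i$. Both $h_t$ and $B_t$ are bounded by $1$ in absolute value. If $|J|\le1$ and $J$ is $\Lambda'$-Lipschitz, then $TJ$ is $(L\Lambda'+4/\rho)$-Lipschitz. Since $R_t\ge\theta$, every task has
$$K\le4\cdot8^k(L\Lambda+1/\rho),$$
so $D$ is polynomial.

There are $H(k+1)$ tasks, each with at most $2^{sH}$ hypotheses. Apply Lemma 1 to each with confidence parameter $\beta/(H(k+1))$. This gives $O(skH^5/\delta)$ counterexamples. Each $B_t$ is computed from one list and from the function $R_t$ supplied by the preceding level. Sharing these subnetworks gives a certificate of polynomial size. ∎

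## G. Proof of Corollary 1

The ramps are ReLU networks of polynomial size. Treat each box as a separate part of the domain. Passing to the closure of $\mathcal X\setminus\mathcal X_t$ preserves realizability, by continuity. Grid points then have descriptions of polynomial length, and every loss can be evaluated to the required tolerance in polynomial time.

Use mode A. Finding a grid point that rejects more than $\eta n$ given networks is an NP search problem. Acceptance of a weight string at all stored counterexamples is a polynomial-time predicate.

Bellare, Goldreich and Petrank (2000) show that, for any satisfiable polynomial-time predicate, a randomized polynomial-time algorithm with an NP oracle succeeds with constant probability and, when it succeeds, outputs a uniformly distributed satisfying string. Repeating it implements the learner. ∎

## H. Proof of Theorem 5

We reduce from deciding $\exists a\,\forall b\;\psi(a,b)$, where $\psi$ is a Boolean formula, $a,b\in\{0,1\}^r$ and $r\ge3$. Call $a^*$ a *witness* if $\psi(a^*,b)$ holds for all $b$.

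Replace the connectives of $\psi$ by $\min$, $\max$ and $1-(\cdot)$. This gives a $1$-Lipschitz ReLU network $\Psi$ on $[0,1]^{2r}$. Define
$$I(a)=\min_i|2a_i-1|,\qquad \chi(a,b)=\min\big\{I(a),\,(2\Psi(a,b)+I(a)-1)^+\big\}.$$
The function $\chi$ is $4$-Lipschitz and has two properties.

- If $a^*$ is a witness, then $\chi(a^*,b)=1$ for all $b\in[0,1]^r$. Indeed, $b$ is within $1/2$ of a Boolean vector, so $\Psi(a^*,b)\ge1/2$.
- If $\hat a$ is a nearest Boolean vector to $a$, and $\psi(\hat a,b)$ is false for a Boolean $b$, then $\chi(a,b)=0$. Indeed, $\Psi(a,b)\le\|a-\hat a\|=(1-I(a))/2$.

In all three systems the last coordinate is $y$, with $\mathcal X_t=\{y\ge3/4\}$ and $\mathcal X_u=\{y\le1/4\}$.

**Part 1.** The state is $(b,y)$, the action is $u\in[0,1]^r$, and the successor is $(b,\chi(u,b))$. Let $\mathcal X_0=\{y=1/2\}$.

If $a^*$ is a witness, the constant policy $a^*$ has the RASM $\max\{3-4y,\,2-2y\}$.

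Conversely, suppose that a continuous deterministic policy succeeds from every initial state. None of its coordinates equals $1/2$ anywhere on $\mathcal X_0$, since $\chi$ would vanish there. As $\mathcal X_0$ is connected, the rounded action is constant on it. By the second property, this constant is a witness.

If $\psi$ does not depend on $b$, the same system encodes satisfiability for every kind of policy. This justifies the statement in the introduction that the oracle is needed unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Part 2.** The state is $(a,b,c,y)$, where $a\in[0,1]^{2r}$ and $b\in[0,1]^r$ are shift registers. Each step appends the action $u\in\{0,1\}$ to $a$ and a fair bit to $b$, and drops their oldest entries. The clock becomes $c'=\min\{1,c+\frac1{2r}\}$. With $w=(2rc-2r+1)^+$, let $y'$ be $\chi((a_1,\dots,a_r),b)$ clipped to $[\frac{1-w}2,\frac{1+w}2]$. The initial state is $(0,0,0,\frac12)$, and $L=2r$.

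The coordinate $y$ stays at $1/2$ through time $2r$. It then takes the value of $\psi$ at the first $r$ actions and the next $r$ random bits, which are independent of those actions. If the actions do not form a witness, the conditional failure probability is at least $2^{-r}$. This proves the no case. It also shows that a policy with failure probability at most $2^{-r-1}$ writes a witness with probability at least $1/2$.

For the yes case, let $u_0,\dots,u_{2r}$ be a witness followed by zeros. For $t\le2r$, let $N_t$ be the box on which $c=t/(2r)$, $y=1/2$, and the last $t$ entries of $a$ are $u_0,\dots,u_{t-1}$. Let $N_{2r+1}=\{y=1\}$. Action $u_t$ maps $N_t$ into $N_{t+1}$. With $\kappa=4r+1$, put
$$W_t(x)=-2r-t+4\kappa L^{2r+1-t}\operatorname{dist}(x,N_t),\qquad W=\min\{0,W_0,\dots,W_{2r+1}\}.$$
Then $W\ge-\kappa$, and $W\le-2r\le\ln4^{-r}$ at the initial state. Each $N_t$ is at distance at least $1/4$ from $\mathcal X_u$, so $W=0$ there. Outside the target, $W_{2r+1}\ge0$.

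Under action $u_t$, the Lipschitz bound gives $W_{t+1}(x')\le W_t(x)-1$ surely. For $t\le2r$, give $u_t$ the weight $(\min_{j\le2r}W_j+\frac12-W_t)^+$. For this gated policy, $W$ is a logRASM with rate $1/2$.

**Part 3.** The state is $(a,b,y)$, and the initial state is $(0,0,\frac12)$. Read Boolean vectors as integers and define the following step.

- If $\psi(a,b)$ holds, go to $(a,b+1,\frac12)$, or to $(0,0,1)$ if $b$ is maximal.
- Otherwise go to $(a+1,0,\frac12)$, or to $(0,0,0)$ if $a$ is maximal.

A polynomial-size ReLU network with values in the cube agrees with this step on Boolean inputs. Apply it to $(\tilde a,\tilde b)$, obtained by replacing each coordinate $z$ of $(a,b)$ with $3z-1$ clipped to $[0,1]$. The resulting system succeeds exactly when a witness exists.

Given a witness $a^*$, let $C$ be a $[0,1]$-valued ReLU network that indicates $a>a^*$ on Boolean inputs. Let $\Delta$ be the distance from $(a,b)$ to the Boolean vectors. Let $\iota$ be the linear extension of the integer encoding $2^ra+b$. Define
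$$V=\Big(1-4^{-r}\iota(\tilde a,\tilde b)+3C(\tilde a)+9\Delta+(4-8y)^+-(4y-3)^+\Big)^+ .$$
This equals $1$ at the initial state and is at least $2$ on $\mathcal X_u$.

Suppose that $x\notin\mathcal X_t$ and $V(x)\le2$. Then $\Delta<1/3$, so $(\tilde a,\tilde b)$ is Boolean and $\tilde a\le a^*$. Also $V(x)\ge1-4^{-r}\iota(\tilde a,\tilde b)\ge4^{-r}$. The successor is either $(0,0,1)$, where $V=0$, or has Boolean $(a,b)$ with $a\le a^*$, a larger encoding, and $y=1/2$. In both cases $V$ decreases by at least $4^{-r}$.

Finally, in parts 1 and 2 a solution yields a candidate witness, which an NP oracle can check. In part 3 there is no noise, so the validity of a ReLU RASM with a given margin is itself a coNP statement. ∎

## I. Proof of Theorem 6

This is a combination-lock argument. Use the system from part 2 above with $\mathcal U=[0,1]$. For a hidden $a^*\in\{0,1\}^r$, replace $\chi$ by
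$$\big(1-4\|(a_1,\dots,a_r)-a^*\|\big)^+ .$$
Take the policy that interpolates the actions $u_t$ linearly between the clock values $t/(2r)$. Its closed loop is $2r$-Lipschitz and maps each $N_t$ into $N_{t+1}$. Hence $(\kappa+W)/(2r+1)$ is an RASM with threshold $1/3$ and margin $1/(2r+1)$. The $2^r$ interpolating policies form the common class.

Let the *null system* have $\chi=0$. It fails under every policy, so every candidate has a violating state in it. The verifier returns such a state whenever that state also violates the conditions in the actual system.

The actual and null dynamics agree outside $\{\|(a_1,\dots,a_r)-a^*\|<1/4\}$, and these sets are disjoint for different $a^*$. Fix the learner's random choices. Its first $n$ counterexamples in the null system meet at most $n$ of the sets. For every other $a^*$, the interaction is identical and all $n$ candidates are rejected. Averaging over $a^*$ and the random choices proves the bound. ∎
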